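# Cross-validated choice of the arm in semiparametric triangular kernel estimation for count data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semiparametric estimator of a count distribution built from a Poisson start and a discrete triangular kernel has two tuning parameters, a bandwidth and an integer arm. We study what happens when both are chosen by least-squares cross-validation. Suppose that the variance is finite and that the ratios of successive Poisson weights tend to infinity, as for every negative binomial law. Then the selected arm either stays within a bounded distance of the largest observation or is exponentially larger, and we identify the possible offsets. The resulting estimator has a larger locally averaged risk than the raw frequencies, by the equivalent of an unbounded number of observations. For regularly varying tails, it is consistent if and only if $x^2\Pr(X>x)=o(\log x)$. If the Poisson mean is not refitted when an observation is left out, the risk is $O(1/n)$ uniformly over all distributions.

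**Keywords:** cross-validation; discrete associated kernel; extreme order statistics; mean integrated squared error; parametric start

## 1. Introduction

A Poisson model that fits count data poorly can be corrected nonparametrically. One writes the probability mass function (p.m.f.) $f$, assumed positive on $\mathbb N=\{0,1,\dots\}$, as

$$f(x)=p(x;\theta)\,\omega(x),\qquad p(x;\theta)=e^{-\theta}\theta^x/x!,\tag{1}$$

and smooths the weight $\omega$. Given independent observations $X_1,\dots,X_n$ from $f$ with sample mean $\hat\theta$, this leads to the estimator of Kokonendji et al. [1],

$$\hat f_{a,h}(x)=\frac1n\sum_{i=1}^nK_{a,h}(X_i-x)\frac{p(x;\hat\theta)}{p(X_i;\hat\theta)},\qquad x\in\mathbb N,\tag{2}$$

a discrete version of that of Hjort and Glad [2]. Here $K_{a,h}$ is the triangular kernel of [3], with arm $a$ and bandwidth $h$.

Senga Kiessé and Cuny [4] studied cross-validated and explicit bandwidths for (2) with the arm fixed. They used $a\le5$ and asked for a general rule for choosing $a$. Later work treats the bandwidth of the nonparametric estimator [5] and the shape of the kernel [6]. The obvious rule is to minimize the cross-validation function of [4] over $a$ as well as $h$. We ask which arm this rule selects, and with what effect. We know of no earlier study of this question.

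There is reason to expect good behaviour. For ordinary kernel density estimators, least-squares cross-validation is asymptotically optimal [7], even without tail conditions [8], whereas likelihood cross-validation is governed by the tails and the sample extremes [9,10]. We show that for (2) the least-squares criterion is also governed by the extremes. For the geometric law $f(x)=2^{-x-1}$, for instance, the selected arm equals $\max_iX_i-2$ with probability tending to one. For regularly varying tails of index below two, the norm of the selected estimator tends to infinity in probability faster than any power of $n$.

Two known effects combine to produce this. The ratio in (2) can be very large at an isolated observation, as noted in [2]. Also, a leave-one-out mean carries information about the omitted observation, as emphasized for prediction problems by Austin et al. [11]. A long arm lets the first effect amplify the second.

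Section 2 states the results, and Section 3 applies them to particular distributions and samples. Section 4 gives concluding remarks. The proofs are in the appendix.

## 2. Cross-validation of arm and bandwidth

### 2.1. Triangular kernel and cross-validation function

For an integer $a\ge1$ and $h>0$, the triangular kernel is the p.m.f. on $\mathbb Z$ given by

$$K_{a,h}(k)\propto\{(a+1)^h-|k|^h\}_+ .$$

For $h=0$ it is the Dirac kernel, and (2) reduces to the frequency estimator $f_0(x)=N_x/n$, where $N_x=\#\{i:X_i=x\}$. We put $M=\max_iX_i$. The norm and inner product are those of $\ell^2(\mathbb N)$, and $\mathrm{MISE}_f(\hat f)=\mathbb E_f\|\hat f-f\|^2$.

The cross-validation function of [4, Equation (10)] is

$$\mathrm{CV}(a,h)=\|\hat f_{a,h}\|^2-\frac2{n(n-1)}\sum_{i\ne j}K_{a,h}(X_j-X_i)\frac{p(X_i;\hat\theta_{-i})}{p(X_j;\hat\theta_{-i})},\tag{3}$$

where $\hat\theta_{-i}$ is the sample mean without $X_i$. Its value at $h=0$, which does not depend on $a$, is denoted by $\mathrm{CV}_0$.

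Let $(\hat a,\hat h)$ be any pair at which (3) is within $n^{-2}$ of its infimum over $a\ge1$ and $h\ge0$. Any exact minimizer qualifies. Put $\hat f_{\rm cv}=\hat f_{\hat a,\hat h}$. If fewer than two observations are positive, we take $\hat h=0$.

### 2.2. The selected arm

We use the hypothesis

$$\mathrm H:\quad f\text{ has finite mean }\theta\quad\text{and}\quad (x+1)f(x+1)/f(x)\to\infty\ \text{ as }x\to\infty .$$

The second part says that $\omega(x+1)/\omega(x)\to\infty$ in (1). It holds for every mixed Poisson law with an unbounded mixing variable $\Lambda$, since the ratio in H is then $\mathbb E(\Lambda^{x+1}e^{-\Lambda})/\mathbb E(\Lambda^xe^{-\Lambda})$.

Write $p=p(\cdot\,;\theta)$ and define

$$s(x)=\frac{x-\theta}{\theta}f(x),\qquad b_j(x)=(x-j+1)_+\,p(x)\quad(j\in\mathbb Z),\qquad p_\perp=p-\frac{\langle p,f\rangle}{\|f\|^2}f .$$

Under H we have $p_\perp\neq0$. Put

$$\gamma_j=\frac{\langle s,b_j\rangle_+^2}{\|b_j\|^2}\quad(j\in\mathbb Z),\qquad\gamma_{-\infty}=\frac{\langle s,p\rangle_+^2}{\|p_\perp\|^2}.$$

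Let $\gamma=\gamma(f)$ be the supremum of these numbers, and let $J\subset\mathbb Z\cup\{-\infty\}$ be the set of indices that attain it.

**Theorem 2.1.** *Suppose that $f$ satisfies* H *and has finite variance. Then $\gamma>0$, and $J$ is finite and non-empty. Moreover:*

*(i) With probability tending to one, either $M-\hat a\in J$, or $-\infty\in J$ and $\hat a>2^M$.*

*(ii) In probability,*

$$\frac{n^2}{M^2}\{\mathrm{CV}_0-\mathrm{CV}(\hat a,\hat h)\}\to\gamma\qquad\text{and}\qquad\frac{n^2}{M^2}\|\hat f_{\rm cv}-f_0\|^2\to\gamma .$$

**Remark 2.1.** The mechanism is the following. An arm close to $M$ lets the largest observation contribute to the estimate at a typical point $x$, through a factor proportional to $\hat\theta^{\,x-M}$. Leaving out $x$ multiplies this factor by about $1+M(x-\theta)/(n\theta)$. The criterion therefore rewards adding mass above the mean.

### 2.3. Global squared error

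Finite variance gives $M=o_P(\sqrt n)$, so under the assumptions of Theorem 2.1 the estimators $\hat f_{\rm cv}$ and $f_0$ agree to first order. At the next order, the criterion reports an improvement of $\gamma M^2/n^2$. We now show that, on average over arbitrarily small neighbourhoods of $f$, the true effect is a loss.

Fix $\delta>0$. Let $\xi_0,\xi_1,\dots$ be independent with density $\varphi(t)=\delta^{-1}\cos^2\{\pi t/(2\delta)\}$ on $[-\delta,\delta]$. Let $\Pi$ be the law of the random p.m.f. $g(x)\propto f(x)e^{\xi_x}$, which satisfies $e^{-2\delta}\le g/f\le e^{2\delta}$. Put

$$m_n=\max\{m:\Pr\nolimits_f(X\ge m)\ge1/n\},$$

which tends to infinity.

**Theorem 2.2.** *Suppose that $f$ satisfies* H *and has finite variance. For every $\delta>0$,*

$$\liminf_{n\to\infty}\frac{n^2}{m_n^2}\int\{\mathrm{MISE}_g(\hat f_{\rm cv})-\mathrm{MISE}_g(f_0)\}\,d\Pi(g)>0 .$$

*The same holds for any estimator that, under each such $g$, equals $\hat f_{\rm cv}$ with probability tending to one.*

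The last assertion shows that the loss is not merely an effect of rare samples. Since $\mathrm{MISE}_g(f_0)=(1-\|g\|^2)/n$, it is at least the loss from discarding a constant multiple of $m_n^2$ observations. In the terminology of [12], the deficiency is unbounded.

### 2.4. Consistency

Hypothesis H is not needed here. We call an estimator consistent if its distance from $f$ in $\ell^2$ tends to zero in probability. Put

$$D_n=\max_i\,(M-X_i)\log(\hat\theta/\hat\theta_{-i})\ \ge0.$$

**Theorem 2.3.** *(i) For every sample with at least two positive observations,*

$$\big|\log(1+\|\hat f_{\rm cv}\|)-D_n\big|\le3\hat\theta+4\log(3nM).$$

*(ii) If $x^2\Pr(X>x)=o(\log x)$, then $\hat f_{\rm cv}$ is consistent.*

*(iii) Suppose that $\Pr(X>x)$ is regularly varying with index $-\alpha<0$. Then the condition in (ii) is also necessary. If $\alpha<2$, then in probability*

$$\frac{\log\log\|\hat f_{\rm cv}\|}{\log n}\to\frac{\min(1,2-\alpha)}{\alpha}.$$

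### 2.5. Two remedies

The failure requires both an unbounded arm and a refitted mean.

**Proposition 2.4.** *Modify the selection rule either by imposing $a\le\bar a$ for a fixed $\bar a$, or by replacing each $\hat\theta_{-i}$ in (3) with $\hat\theta$. The resulting estimator $\hat f$ satisfies*

$$\sup_f\mathrm{MISE}_f(\hat f)\le C/n,\qquad n\ge2,$$

*where $C$ depends only on $\bar a$ in the first case and is absolute in the second. Under* H, *moreover, $\|\hat f-f_0\|=O_P(1/n)$.*

## 3. Applications

### 3.1. Negative binomial counts

Let $f(x+1)/f(x)=q(x+r)/(x+1)$ with $r>0$ and $0<q<1$. Then H holds and $\theta=rq/(1-q)$.

The p.m.f. $\nu\propto fp$ satisfies $(x+1)^2\nu(x+1)=q\theta(x+r)\nu(x)$. Summing over $x$ shows that its mean $\mu$ satisfies $\mu^2<q\theta(\mu+r)$. As $\theta^2=q\theta(\theta+r)$, it follows that $\mu<\theta$, that is, $\langle s,p\rangle<0$. Hence $-\infty\notin J$ and $\hat a=M+O_P(1)$. Since $m_n\sim\log n/\log(1/q)$, the deficiency in Theorem 2.2 is at least of order $\log^2n$.

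For $f(x)=2^{-x-1}$, summing the series gives

| $j$ | 1 | 2 | 3 |
|---|---|---|---|
| $\gamma_j$ | 0.0186 | 0.0370 | 0.0262 |

For $j\ge4$, we have $\gamma_j\le\sum_{x\ge4}s(x)^2<0.016$. For $j\le0$, we have $b_j=b_1+(1-j)p$ and therefore $\gamma_j\le\gamma_1$. Thus $J=\{2\}$ and

$$\Pr(\hat a=M-2)\to1 .$$

### 3.2. Power-law counts

Let $f(x)\propto(1+x)^{-1-\alpha}$ with $\alpha>0$. Then $\hat f_{\rm cv}$ is consistent exactly when $\alpha\ge2$. For $\alpha>2$, the deficiency in Theorem 2.2 is at least of order $n^{2/\alpha}$. For $\alpha=3/2$, where the mean is finite, $\|\hat f_{\rm cv}\|=\exp\{n^{1/3+o_P(1)}\}$.

### 3.3. Two outlying counts

Fix a sample of size $n\ge30$ and replace two of its values by $z$ and $2z$. As $z\to\infty$, we have $\hat\theta\sim3z/n$ and $D_n\ge z\log\{3(n-1)/(2n)\}+o(z)$. This logarithm exceeds $9/n$. By Theorem 2.3(i), $\|\hat f_{\rm cv}\|$ grows exponentially in $z$.

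## 4. Concluding remarks

Under H and finite variance, the arm chosen by (3) is tied to the sample maximum, and the improvement that the criterion reports is misleading. For regularly varying tails of index below two, the rule is inconsistent. Keeping the full-sample mean in the criterion restores the $1/n$ rate for every distribution without restricting the arm. We do not claim that this modified rule is optimal at second order.

The results concern the estimator (2) as used in [4], without renormalization. Theorem 2.2 bounds a locally averaged risk, not the risk at each single $f$. Finite Poisson mixtures do not satisfy H, and the behaviour of the selected arm for them remains open.

## Appendix

### Preliminaries

Write $K=K_{a,h}$ and $\lambda=1-K(0)$. For $k\ne0$, put $c(k)=[\log\{(a+1)/|k|\}]_+$, so that

$$K(k)=K(0)\{1-e^{-hc(k)}\}.\tag{4}$$

The sum $A(a)=\sum_{k=1}^ac(k)=\log\{(a+1)^a/a!\}$ satisfies $A(a)\le a$ and $A(a)\sim a$. By concavity in (4),

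$$K(k)\le\max\{1,c(k)/c(l)\}\,K(l),\qquad k\neq0,\ 1\le l\le a.\tag{5}$$

Since $\lambda=2\sum_{k=1}^aK(k)$ and $c(a)\ge1/(a+1)$, it follows that

$$2K(1)\le\lambda\le2aK(1),\qquad\lambda\le2a(a+1)K(a).\tag{6}$$

For $1\le k\le M$ we have $k(M-k+1)\ge M$, and so $c(k)-c(M)\le(M-k)/k\le(M-k+1)^2/M$. Hence, for $x\ge0$ and $0\le y\le M$ with $y\ne x$,

$$c(y-x)\le\{c(M)+1/M\}(1+x)^2(1+M-y)^2.\tag{7}$$

Put $\hat p=p(\cdot\,;\hat\theta)$, $w=f_0/\hat p$ and $W=w(M)$. Define

$$u(x,y)=K(y-x)\hat p(x)w(y)\mathbf 1_{y\ne x},\qquad u(x)=\sum_yu(x,y),\qquad v=\hat f_{a,h}-f_0=u-\lambda f_0 .$$

Let $S=n\hat\theta$. When $X_i=x$, the ratio $\hat\theta/\hat\theta_{-i}$ equals

$$\rho_x=\frac{1-1/n}{1-x/S}=\Big\{1-\frac{x-\hat\theta}{(n-1)\hat\theta}\Big\}^{-1}.\tag{8}$$

Refitting the mean multiplies $\hat p(x)/\hat p(y)$ by $\rho_x^{y-x}$. Separating the tied pairs in (3) gives $\mathrm{CV}=\|f_0+v\|^2-2B$, where

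$$B=(1-\lambda)\frac{n\|f_0\|^2-1}{n-1}+\langle f_0,u\rangle+L,\qquad L=\sum_{x,y\le M}f_0(x)u(x,y)\Big\{\frac n{n-1}\rho_x^{y-x}-1\Big\}.$$

Therefore

$$\Delta:=\mathrm{CV}(a,h)-\mathrm{CV}_0=\|v\|^2-\frac{2\lambda(1-\|f_0\|^2)}{n-1}-2L.\tag{9}$$

At the selected pair, $\Delta\le n^{-2}$.

**Lemma A.1.** *Assume* H *and let $\zeta>0$. There are an integer $y_0$, a sequence $\eta_n\to0$ and events $E_n$ with $\liminf\Pr(E_n)\ge1-\zeta$ on which:*

*(a) $\sum_x(1+x)|f_0(x)-f(x)|\le\eta_n$;*

*(b) $|N_y-nf(y)|\le nf(y)/2+y$ for all $y\ge y_0$;*

*(c) $\sum_{y<M}2^{M-y}w(y)\le\eta_nW$.*

*If the variance is finite, we may also require (d) $M^2/n\le\eta_n$.*

*Proof.* Part (a) follows from the law of large numbers and Scheffé's lemma. Part (d) follows from $n\Pr(X>t\sqrt n)\to0$ for each $t>0$. By Bernstein's inequality, (b) fails at a given $y$ with probability at most $2e^{-3y/14}$, which is summable.

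For (c), when $\hat\theta\le2\theta$ the left side divided by $W$ is at most

$$Z=\sum_{y<M}\frac{N_y}{N_M}(4\theta)^{M-y}\frac{y!}{M!}.$$

Given $M$ and $N_M$, the other observations have law $f$ conditioned on $\{0,\dots,M-1\}$. So the conditional mean of $N_y$ is at most $nf(y)/f(0)$, and

$$\mathbb E(Z\mid M,N_M)\le\frac{nf(M)}{N_M}\,\frac{\psi(M)}{f(0)},\qquad\psi(m)=\sum_{y<m}4^{m-y}\frac{\omega(y)}{\omega(m)}.$$

Since $\psi(m+1)=4\{1+\psi(m)\}\omega(m)/\omega(m+1)$, H gives $\psi(m)\to0$. Furthermore,

$$\mathbb E\frac{nf(M)}{N_M}=\sum_m\sum_{k=1}^n\frac nk\binom nkf(m)^{k+1}\Pr(X<m)^{n-k}\le2.$$

Indeed, $\frac nk\binom nk\le2\binom{n+1}{k+1}$, and with coefficient $\binom{n+1}{k+1}$ the double sum is the probability of a tied maximum among $n+1$ observations. As $M\to\infty$, we conclude that $Z\to0$ in probability. ∎

Call a deterministic sequence of samples *regular* if the sizes tend to infinity and each sample lies in the corresponding $E_n$. A limit statement that holds along every regular sequence holds uniformly on $E_n$. Since $\zeta$ is arbitrary, it then holds in probability.

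Along a regular sequence, $\hat\theta\to\theta$, $M\to\infty$ and $w(x)\to\omega(x)$ for each $x$. The term $y=0$ in (c), and the bound $(1+k)^2\le3\cdot2^k$, give respectively

$$W/2^M\to\infty,\qquad\sum_{y<M}(1+M-y)^2w(y)=o(W).\tag{10}$$

**Lemma A.2.** *Assume* H. *There is a constant $C$ such that, on $E_n$ for large $n$,*

$$\lambda+\|u\|\le C\|v\|\qquad\text{for all }a\ge1,\ h\ge0 .$$

*Proof.* Since $\|u\|\le\|v\|+\lambda$, it suffices to bound $\lambda$. By H, $a!f(a)$ grows faster than any exponential. Choose $a_0\ge\max(y_0,1)$ such that $a!f(a)\ge8a(a+1)^2(2\theta)^a$ for all $a\ge a_0$.

*Case $a<a_0$.* Fix $x$ with $\omega(x+1)>4a_0\omega(x)$. For large $n$, (6) gives $u(x)\ge K(1)\hat p(x)w(x+1)\ge2\lambda f_0(x)$. Thus $v(x)\ge\lambda f_0(x)$, and $f_0(x)\to f(x)>0$.

*Case $a_0\le a<M$.* We have

$$u(0)\ge N_a\frac{K(a)\,a!}{n\hat\theta^a},\qquad u(M-a)\ge\binom Ma\frac{K(a)\,a!}{n\hat\theta^a}.\tag{11}$$

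By (b), $nf(a)\le2(a+1)\max(N_a,1)$. Together with (6) and $\hat\theta\le2\theta$, this yields

$$\|u\|\ge\frac{\lambda\,a!f(a)}{4a(a+1)^2(2\theta)^a}\ge2\lambda .$$

Hence $\|v\|\ge\lambda$.

*Case $a\ge M$.* Now $c(M)\ge1/(2M)$. Put $C_x=4(1+x)^2$. For large $n$, (5), (7) and (10) give

$$u(x)/\hat p(x)\le C_xK(M)W\le C_xu(0)/\hat p(0).$$

Substituting $u=v+\lambda f_0$, we obtain

$$\lambda\{w(x)-C_xw(0)\}\le C_xv(0)/\hat p(0)-v(x)/\hat p(x).$$

It remains to fix $x$ with $\omega(x)>C_x\omega(0)$, which H allows. ∎

### Proof of Theorem 2.1

For $j>\theta$ we have $\langle s,b_j\rangle>0$, so $\gamma>0$. As $j\to\infty$, $\gamma_j\le\sum_{x\ge j}s(x)^2\to0$. As $j\to-\infty$, $\gamma_j\to\langle s,p\rangle_+^2/\|p\|^2$, which is either zero or smaller than $\gamma_{-\infty}$. So $J$ is finite and non-empty.

We now work along a regular sequence satisfying (d). Put $\varepsilon=M/n$ and $b_{-\infty}=p$.

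*Step 1: a uniform expansion.* By (8) and (d), uniformly in $0\le x,y\le M$,

$$\frac n{n-1}\rho_x^{y-x}-1=\{1+o(1)\}\frac{(y-x)(x-\hat\theta)}{n\hat\theta}+\frac1{n-1}.$$

Put $\bar u(x)=\mathbf 1_{x\le M}\sum_yu(x,y)(y-x)/M$, so that $|\bar u|\le u$. By (a), $f_0(x)(x-\hat\theta)/\hat\theta$ converges to $s$ in $\ell^1$. Since $1/n=o(\varepsilon)$, (9) and Lemma A.2 give, uniformly in $(a,h)$,

$$\Delta=\|v\|^2-2\varepsilon\langle s,\bar u\rangle+o(\varepsilon)\|v\|.\tag{12}$$

In particular, $\Delta\le n^{-2}$ implies that $\|v\|$, $\|u\|$ and $\lambda$ are $O(\varepsilon)$. By (4) and (6), it then also implies that $h\log(a+1)\to0$.

*Step 2: short arms.* Consider pairs $(a,h)$, depending on $n$, with $M-a\to\infty$ and $\|u\|=O(\varepsilon)$. We show that $\bar u(x)=o(\varepsilon)$ for each fixed $x$.

If $a$ is bounded, this follows from $|\bar u(x)|\le au(x)/M$. Passing to subsequences, we may therefore assume that $a\to\infty$. The terms with $y\le\sqrt M$ contribute $o(1)u(x)$. We divide the other terms into two groups.

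Suppose first that $y>\sqrt M$ and $nf(y)\ge y^2$. For large $n$, H gives $nf(y+1)\ge4(y+1)$. Then (b) gives $N_{y+1}\ge nf(y+1)/4$ and $N_y\le2nf(y)$. Hence

$$u(x,y)=\frac{(x+1)N_y}{(y+1)N_{y+1}}\,u(x+1,y+1)\le\frac{8(x+1)f(y)}{(y+1)f(y+1)}\,u(x+1,y+1).$$

By H, these terms sum to $o(1)u(x+1)$.

Suppose next that $y>\sqrt M$ and $nf(y)<y^2$. Then $N_y\le2y^2$ by (b). Only $y\le x+a$ contributes, and $\hat p$ decreases beyond $\sqrt M$. By (6), these terms sum to at most

$$2(x+a)^3K(1)\frac{(x+a)!}{n\,x!\,\hat\theta^a}=O(a^{x+5})\frac{K(a)\,a!}{n\hat\theta^a}.$$

Eventually $M\ge a+x+6$, so $\binom Ma\ge a^{x+6}/(x+6)!$. By (11), the sum is $o(1)u(M-a)$.

This proves the claim. Since $s\in\ell^1$ and $\sup_x|\bar u(x)|=O(\varepsilon)$, dominated convergence gives $\langle s,\bar u\rangle=o(\varepsilon)$. Thus (12) yields $\liminf\Delta/\varepsilon^2\ge0$.

*Step 3: long arms.* Consider pairs with $h>0$, $h\log(a+1)\to0$ and $M-a\to j\in\mathbb Z\cup\{-\infty\}$. By (4), uniformly in $k\ne0$,

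$$K(k)=\{1+o(1)\}K(0)hc(k),\qquad\lambda=\{2+o(1)\}K(0)hA(a).$$

Put $\tau=K(0)hW/M$ if $j$ is finite, and $\tau=K(0)hWc(M)$ if $j=-\infty$.

In the first case, $Mc(M)$ is bounded and $Mc(M-x)\to(x-j+1)_+$ for fixed $x$. In the second, $Mc(M)\to\infty$ and $c(M-x)/c(M)\to1$. In both cases $u(x,M)/\tau\to b_j(x)$.

By (7) and (10), the terms with $y<M$ contribute $o(\tau)$ to $u(x)$ for each fixed $x$. The same bounds give $u(x)/\tau\le C(1+x)^2(2\theta)^x/x!$ for all $x$. Therefore

$$u/\tau\to b_j\quad\text{and}\quad\bar u/\tau\to b_j\qquad\text{in }\ell^2.$$

If $j$ is finite, we also have $\lambda/\tau=O(M^2/W)\to0$. Consequently, if $\tau/\varepsilon\to t$ and $\lambda/\varepsilon\to\ell$ with finite limits, then

$$v/\varepsilon\to tb_j-\ell f,\qquad\Delta/\varepsilon^2\to\Phi_j(t,\ell):=\|tb_j-\ell f\|^2-2t\langle s,b_j\rangle,\tag{13}$$

where $\ell=0$ if $j$ is finite.

Subject to this constraint, the minimum of $\Phi_j$ over $t,\ell\ge0$ is $-\gamma_j$. If $\gamma_j>0$, the minimizer has $t>0$ and $\|tb_j-\ell f\|^2=\gamma_j$. For $j=-\infty$, it also has $\ell=t\langle p,f\rangle/\|f\|^2>0$.

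*Step 4: attainment.* Let $j\in J$, with minimizer $(t,\ell)$. If $j$ is finite, take $a=M-j$ and $h=t\varepsilon M/W$. If $j=-\infty$, take

$$a=\Big\lceil\frac{\ell}{2t}W\log W\Big\rceil,\qquad h=\frac{t\varepsilon}{Wc(M)},$$

and note that $c(M)\sim\log W$ by (10). In both cases $hA(a)\to0$, so $h\log(a+1)\to0$ and $K(0)\to1$. Moreover, $\tau/\varepsilon\to t$ and $\lambda/\varepsilon\to\ell$. By (13), $\Delta/\varepsilon^2\to-\gamma$ for these pairs. As $n^{-2}=o(\varepsilon^2)$, the selected pair satisfies

$$\limsup\Delta/\varepsilon^2\le-\gamma.\tag{14}$$

*Step 5: conclusion.* Consider the selected pair. By (14), $\hat h>0$ eventually, and Steps 1 and 2 show that $M-\hat a$ is bounded above. By Steps 1 and 3, every subsequence has a further subsequence on which $M-\hat a\to j\in\mathbb Z\cup\{-\infty\}$ and $(\tau,\lambda)/\varepsilon$ has a finite limit $(t,\ell)$.

Comparing (13) with (14) shows that $j\in J$ and that $(t,\ell)$ minimizes $\Phi_j$. This proves (ii), and also (i) when $j$ is finite.

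If $j=-\infty$, then $2A(\hat a)/\{Wc(M)\}\to\ell/t>0$, so $\hat a\ge\kappa Wc(M)$ for some $\kappa>0$. Since $c(M)\ge1/(2M)$, (10) gives $\hat a\ge3M$ eventually. Then $c(M)\ge1$, and so $\hat a\ge\kappa W>2^M$. ∎

### Proof of Theorem 2.2

We use the integration by parts that underlies the van Trees inequality [13]. Let $\mathbb E$ refer to the joint law of $g\sim\Pi$ and a sample from $g$. Put

$$v=\hat f_{\rm cv}-f_0,\qquad r=\mathbb E(f_0-g\mid X_1,\dots,X_n).$$

The derivative of the log-likelihood in $\xi_x$ is $n\{f_0(x)-g(x)\}$. Since $\varphi(\pm\delta)=0$, integration by parts gives

$$r(x)=-n^{-1}\,\mathbb E\{(\varphi'/\varphi)(\xi_x)\mid X_1,\dots,X_n\}.$$

Hence $\mathbb Er(x)^2\le\pi^2/(\delta n)^2$. We also have $\mathbb Er(x)^2\le\mathbb E\{f_0(x)-g(x)\}^2\le e^{2\delta}f(x)/n$. Using the first bound for $x\le m_n$ and the second for $x>m_n$, we get

$$\mathbb E\|r\|^2=O(m_n/n^2).$$

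If $\mathbb E\|v\|^2=\infty$, the integral in the theorem is infinite. Otherwise it equals

$$\mathbb E\|v\|^2+2\mathbb E\langle v,r\rangle\ge\tfrac12\mathbb E\|v\|^2-2\mathbb E\|r\|^2.$$

Every $g$ satisfies H and has finite variance. Also, $\liminf\Pr_g(M\ge m_n)\ge\kappa:=1-\exp(-e^{-2\delta})$. Theorem 2.1(ii) and Fatou's lemma give

$$\liminf\frac{n^2}{m_n^2}\mathbb E\|v\|^2\ge\kappa\int\gamma(g)\,d\Pi(g)>0 .$$

Since $m_n\to\infty$, the result follows. The only property of the estimator that we used is the convergence in probability of $n^2\|v\|^2/M^2$, so the last assertion follows too. ∎

### Proof of Theorem 2.3

(i) Put $D=D_n$ and $Q=e^{D+\hat\theta}$, and let $x,y$ be observed values. If $x\ge\hat\theta$, then $\rho_x\ge1$ and $\rho_x^{y-x}\le e^D$. If $x<\hat\theta$, then $1/2\le\rho_x<1$ and $\rho_x^{y-x}\le2^x\le e^{\hat\theta}$. So $B\le2Q\langle f_0,\hat f_{a,h}\rangle$, and

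$$\mathrm{CV}(a,h)\ge\|\hat f_{a,h}\|^2-4Q\|\hat f_{a,h}\|.\tag{15}$$

Since $\mathrm{CV}(\hat a,\hat h)\le\mathrm{CV}_0+n^{-2}\le2$, we obtain $\|\hat f_{\rm cv}\|\le5Q$. This gives the upper bound.

For the lower bound we may assume that $D>0$. Then $D$ is attained at an observed $x$ with $\hat\theta<x<M$, and $x\le S/2\le(n-1)\hat\theta$. By (8),

$$\frac{x}{\hat\theta\rho_x}-1=\frac{(x-\hat\theta)\{(n-1)\hat\theta-x\}}{(n-1)\hat\theta^2}\ge0 .$$

Take $a=M-x$. It follows that

$$R:=\hat p(x)/\hat p(M)\ge(x/\hat\theta)^a\ge\rho_x^a=e^D.$$

Let $y\le M$ and $|z-y|\le a$, with $y,z\in\mathbb N$. If $z<y$, then $\hat p(z)/\hat p(y)=\prod_{i=z+1}^y(i/\hat\theta)\le R$. If $z>y$, the ratio is at most $\hat\theta^{z-y}/(z-y)!\le e^{\hat\theta}$. Put $t=K(a)R$ and $G=2M^2e^{\hat\theta}$. Bounding the $\ell^2$ norm by the $\ell^1$ norm and using (6), we get

$$\|\hat f_{a,h}\|\le1+\lambda Re^{\hat\theta}\le1+Gt .$$

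A single pair with $X_i=x$ and $X_j=M$ gives $B\ge te^D/n^2$. Thus

$$\mathrm{CV}(a,h)\le2+2G^2t^2-2te^D/n^2 .$$

As $h$ runs through $[0,\infty)$, $K(a)$ takes every value in $[0,1/(2a+1))$. Since $R\ge e^D$, we can therefore choose $h$ so that $t=e^D/(2G^2n^2)$. With (15), this yields

$$-4Q\|\hat f_{\rm cv}\|\le\mathrm{CV}(\hat a,\hat h)\le3-\frac{e^{2D}}{2G^2n^4}.$$

Hence $1+\|\hat f_{\rm cv}\|\ge e^{D-3\hat\theta}/(32M^4n^4)$, which proves (i).

(ii) The condition implies that the mean is finite and that $M^2/n=o_P(\log n)$. With probability tending to one, (8) gives $|\log\rho_x|\le C(1+x)/n$ for all $x\le M$. Therefore $L\le\beta_n\|u\|$, where

$$\beta_n=C'(M/n)\exp(C'M^2/n)\to0\quad\text{in probability}.$$

Since $\|u\|\le1+\|v\|$, (9) shows that the selected pair satisfies

$$\|v\|^2\le n^{-2}+2/(n-1)+2\beta_n(1+\|v\|).$$

So $\|v\|\to0$ in probability. As $f_0$ is consistent, so is $\hat f_{\rm cv}$.

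(iii) Let $M'$ be the second largest observation. By (8), $\log\rho_x\ge(x-\hat\theta)/S$ for observed $x\ge\hat\theta$, and $\log\rho_x\le2x/S$ for observed $x<M$. Hence

$$(M-M')(M'-\hat\theta)_+/S\le D_n\le M^2/S.\tag{16}$$

We use the following classical limit theorem [14, Chapter 4]. If $n\Pr(X>x_n)\to1$, possibly along a subsequence, then $x_n=n^{1/\alpha+o(1)}$ and $(M,M')/x_n$ converges in law to $(\Gamma_1^{-1/\alpha},\Gamma_2^{-1/\alpha})$. Here $\Gamma_1<\Gamma_2$ are the first two points of a unit-rate Poisson process.

Let $\alpha<2$. Then $S=n^{\max(1,1/\alpha)+o_P(1)}$. For $\alpha>1$ this is the law of large numbers. For $\alpha\le1$ it follows from $S\ge M$ and from $S^\beta\le\sum_iX_i^\beta=O_P(n)$ for every $0<\beta<\alpha$. Thus $\hat\theta=o_P(x_n)$, and (16) gives

$$D_n=n^{\min(1,2-\alpha)/\alpha+o_P(1)}.$$

The error term in (i) is $o_P(D_n)$. This proves the stated limit, and hence inconsistency.

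For $\alpha>2$, the condition in (ii) always holds. Finally, let $\alpha=2$ and suppose that the condition fails. Then $z_k^2\Pr(X>z_k)\ge\kappa\log z_k$ for some $\kappa>0$ and some $z_k\to\infty$. Take $n=\lfloor1/\Pr(X>z_k)\rfloor$ and $x_n=z_k$. Along this subsequence, $x_n^2\ge\kappa'n\log n$ for some $\kappa'>0$.

The mean is finite, and the variable $(\Gamma_1^{-1/2}-\Gamma_2^{-1/2})\Gamma_2^{-1/2}$ is unbounded. So (16) gives $\liminf\Pr(D_n\ge8\log n)>0$ along the subsequence. The error term in (i) is at most $7\log n$ with probability tending to one. Therefore $\liminf\Pr(1+\|\hat f_{\rm cv}\|\ge n)>0$ along the subsequence, which excludes consistency. ∎

### Proof of Proposition 2.4

In both cases $L\le C\|u\|/n$. If the mean is not refitted, (9) holds with $\rho_x$ replaced by $1$, and then $L=\langle f_0,u\rangle/(n-1)$.

If $a\le\bar a$, consider observed $x,y$ with $0<|y-x|\le\bar a$. When $y>x$, we have $x\le S/2$ and so $\rho_x\le1+2x/S$. When $y<x$, we use $\rho_x^{-1}\le n/(n-1)$. The expression in braces in $L$ is thus at most $C(x/S+1/n)$. Since $\sum_xf_0(x)x/S=1/n$, the bound on $L$ follows.

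By (9), the selected pair therefore satisfies

$$\|v\|^2\le n^{-2}+C(\lambda+\|u\|)/n .$$

As $\lambda+\|u\|\le2+\|v\|$, we have $\|v\|^2\le C'/n$ for every sample. Together with $\mathrm{MISE}_f(f_0)\le1/n$, this proves the risk bound. Under H, Lemma A.2 gives $\|v\|^2\le n^{-2}+C''\|v\|/n$ on $E_n$, so $\|v\|=O_P(1/n)$. ∎
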